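# The Limits of Exact Topological Compliance: One Katz Diagram Determines Almost Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Roy and Garg generate graphs whose persistence diagram (PD) equals a target exactly, in order to obtain varied graphs with the same topology. They extend their method from the degree filtration to richer ones, including Katz centrality. We prove that under Katz centrality a typical target allows no variety at all. For any rational attenuation parameter $\alpha\le 2/n$, the Katz values of almost every $n$-vertex graph, when defined, have $2^n$ distinct subset sums. The birth times then determine the graph, so a sound generator can only return a copy of it. Earlier uniqueness results for walk counts need the entire walk matrix. We deduce two asymptotically tight lower bounds. A generator that reads $t$ bits of the target needs $2^{n^2/2-t-O(n\log n)}$ proposals, and at $\alpha=1/n$ the integer-scaled constraint encoding needs coefficients with $(1+o(1))\,n\log_2 n$ bits.

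## 1 Introduction

A persistence diagram records how the components and cycles of a graph develop as its vertices are inserted in order of some score. Graph learning uses it as a summary, and one expects a summary to be shared by many graphs. Ji, Roy and Garg [1] turn this into a generation problem. They call a generator *sound* if each output has exactly the target diagram, and *complete* if it can output each graph with that diagram. They construct such generators and observe varied outputs under the degree filtration.

**How rich can the filtration be?** The constraint encoding in [1] applies to any permutation-equivariant vertex score. It is implemented for several, including Katz centrality [2], and richer filtrations and small tolerances are proposed as next steps. We show that Katz centrality already reaches the limit of this approach. The encoding is correct, but on almost every target its only solution is the hidden graph.

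**Why is one parameter hard?** If $\alpha$ is an indeterminate, the Katz values list the walk counts of every length. At a rational value such as $1/n$, these counts are added into one number per vertex, and differences between graphs can cancel. We must show that none of about $3^n$ signed sums of Katz values vanishes. A uniform union bound cannot do this, because two given vertices already have equal values with probability at least $2^{-(n-2)}$. Instead, we convert any vanishing sum into a divisibility property of a single integer matrix.

**Table 1: Summary of results**, for almost every graph at $\alpha=1/n$. The coarse schemes are those of [1] other than Katz centrality and PageRank.

| | Coarse schemes | Katz centrality | Statement |
|---|---|---|---|
| Non-isomorphic graphs with the target PD | $2^{n^2/2-O(n\log n)}$ | $1$ | Prop. 3.1, Thm. 3.3, Cor. 3.4 |
| Bits of the target a generator must read | $O(n\log n)$ | $n^2/2-O(n\log n)$ | Thm. 4.1 |
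| Bits per exact filtration value | $O(\log n)$ | $(1+o(1))\,n\log n$ after scaling | Thm. 4.2 |

**Contributions.**

**(1) Rigidity (Section 3).** The Katz diagram at one rational parameter determines almost every graph. This holds throughout the range of parameters in which Katz centrality is defined for almost all graphs.

**(2) Lower bounds for generators (Sections 4.1 and 4.2).** We give a tight trade-off between the information a generator reads and the number of proposals it needs. We also determine the size of the integers in the encoding of [1].

**(3) Tolerances (Section 4.3).** We bound from both sides the tolerance at which other graphs become compliant.

**Related Works.** The closest result is due to Liu and Siemons [3]. They show that the walk matrix $[\mathbf 1,A\mathbf 1,\dots,A^{n-1}\mathbf 1]$ determines a graph when its rank is at least $n-1$. O'Rourke and Touri [4] proved that it has full rank for almost all graphs. Together these give uniqueness for transcendental $\alpha$, but they do not cover a value such as $1/n$. We replace the $n$ columns of the walk matrix by one rational vector.

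Xiang [5] recently proved that almost all graphs are determined by their generalized spectrum. That is a different invariant, and we know no way to derive either result from the other. Local statistics label almost all graphs canonically [6, 7], and filtrations can be engineered to encode color refinement [8]. Those results do not say that the numerical values of a standard centrality determine the edges. Prescribing Katz values by changing real edge weights is studied in [9].

Our proof adapts several ideas from discrete random matrix theory:

- Small moduli are handled by a moment computation in the style of Wood [10].
- Large primes are handled by vertex exposure and decoupling [11], together with Nguyen and Wood's device of following only the primes that divide an exposed determinant [12, 13].
- The inverse Littlewood–Offord step draws on [14, 15, 16].
- Seidel switching is also used at odd primes in [5].

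The cokernel theorems in [10, 13] do not cover our matrix, which has a growing deterministic diagonal and an extra all-ones column. We therefore prove all the estimates we need.

## 2 Background and Preliminaries

Graphs are simple and have vertex set $[n]$. Fractions and probabilities refer to the uniform distribution on these $2^{\binom n2}$ graphs. We write $\log$ for $\log_2$.

**Definition 2.1.** A vertex-based filtration scheme gives each vertex a value and filters the graph by its induced sublevel subgraphs. As in [1], the **persistence diagram** is a pair of multisets $(\mathcal P_0,\mathcal P_1)$.

- $\mathcal P_0$ has one pair $(b,d)$ for each vertex, where $b$ is the value of that vertex. Pairs with $b=d$ are kept.
- $\mathcal P_1$ has one pair $(b,\infty)$ for each independent cycle.

Graphs with equal diagrams are **PD-equivalent**. The **order type** of a diagram replaces each finite coordinate by its rank among the distinct vertex values.

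**Definition 2.2.** A graph $G$ with adjacency matrix $A$ is **admissible** for $\alpha>0$ if $\alpha\lambda_{\max}(A)<1$. Its **Katz vector** $x=\sum_{k\ge0}\alpha^kA^k\mathbf 1$ is the unique solution of
$$x_i=1+\alpha\sum_{j\ne i}A_{ij}x_j\qquad(i\in[n]).\tag{1}$$
Its **Katz diagram** is the persistence diagram for the vertex values $x_i$.

The constraint family $\mathcal C_1$ of [1, Section 4.2(e)] is (1), with $x$ read from $\mathcal P_0$ and $A$ unknown.

Every graph is admissible when $\alpha\le1/n$. Almost every graph is admissible when $\alpha\le(2-\delta)/n$ for fixed $\delta>0$. When $\alpha>2/n$, no graph of average degree at least $n/2$ is admissible, and these form a constant fraction of all graphs. We therefore assume throughout that
$$\alpha=a/q\le 2/n,\qquad a,q\text{ coprime positive integers}.$$
The parameter may depend on $n$ but not on the graph. Implied constants do not depend on $\alpha$.

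With $J$ the all-ones matrix, put
$$M=qI-aA,\qquad S=2A-J+I,\qquad u=2q+a,\qquad N=uI-aS=2M+aJ.$$
The matrix $S$ has zero diagonal and independent uniform signs above it. Equation (1) says that $Mx=q\mathbf 1$. An integer vector is *primitive* if its entries have greatest common divisor $1$.

## 3 Rigidity of Katz Persistence

### 3.1 Coarse Filtration Schemes

Call a scheme **coarse** if it takes $n^{O(1)}$ distinct values over all graphs on $[n]$. Degree, triangle counts, clique counts of a fixed size, clustering, average neighbor degree and closeness are all coarse. Counting shows that they allow nearly the greatest possible variety.

**Proposition 3.1.** Under a coarse scheme, outside a $1/n$ fraction of all graphs, every graph on which the scheme is defined is PD-equivalent to $2^{n^2/2-O(n\log n)}$ pairwise non-isomorphic graphs.

### 3.2 The Katz Filtration

**Definition 3.2.** An admissible graph is **Katz-rigid** if the $2^n$ subset sums of its Katz vector $x$ are distinct. Equivalently, $v\cdot x\ne0$ for every nonzero $v\in\{0,\pm1\}^n$.

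> **Theorem 3.3 (Rigidity).** For every rational $\alpha\in(0,2/n]$, the fraction of graphs on $[n]$ that are admissible but not Katz-rigid is $O(n^{-1/11})$.

**Corollary 3.4.** Let $G$ be Katz-rigid. Then each equation in (1) has exactly one $0/1$ solution $(A_{ij})_{j\neq i}$. Every admissible graph with the same birth times in $\mathcal P_0$ is isomorphic to $G$. For $\alpha\le 1/n$, there are at least $(1-O(n^{-1/11}))\,2^{\binom n2}/n!$ distinct Katz diagrams.

The last quantity is asymptotic to the number of isomorphism classes of graphs. On a rigid target, $\mathcal C_1$ alone fixes every edge, and the other five constraint families of [1] exclude nothing further.

**Remark 3.5.** Some exceptions are unavoidable. All admissible connected $d$-regular graphs on $[n]$ share one Katz diagram.

The numerical values also matter. Replacing values by their ranks, as in [1, Remark 2.3], preserves the filtration of each graph but makes the scheme coarse. So for $\alpha\le1/n$, a typical Katz diagram has one realization, while its order type has $2^{n^2/2-O(n\log n)}$.

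### 3.3 From Subset Sums to Divisibility

**Definition 3.6.** For $m\ge2$, an **$m$-witness** for $G$ is a vector $w\in(\mathbb Z/m)^n$ that is nonzero modulo every prime divisor of $m$ and satisfies $Mw=0$ and $\mathbf 1\cdot w=0$.

A short integer relation among the Katz values produces a witness with a large modulus.

**Lemma 3.7.** Let $G$ be admissible with $\|S\|_2\le n/2$. Then all eigenvalues of $N$ are at least $q$. If $v\in\mathbb Z^n$ is primitive and $v\cdot x=0$, there are a primitive $w\in\mathbb Z^n$ and a positive integer $m$ with
$$\mathbf 1\cdot w=0,\qquad Mw=\tfrac12Nw=mv,\qquad m\ge \frac{q}{2\|v\|_2}.$$

The definition of a witness does not mention $v$. The next theorem therefore excludes all short relations at once.

> **Theorem 3.8 (No large witnesses).** Suppose that $q\le2^{n^2}$ and $2\le K\le n^{1/5}$. The probability that $G$ has an $m$-witness for some $m>K$ is $O(K^{-1/2}+n^{-1/11})$.

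The main difficulty is that $m$ may have exponentially large prime factors. Appendix C treats all primes simultaneously. The other results of this section are proved in Appendix B.

## 4 Lower Bounds for Exact Generation

All diagrams in this section are Katz diagrams. The proofs are in Appendix D.

### 4.1 Generators with Limited Information

A **$(t,L)$-generator** applies an arbitrary function to the target diagram to obtain a string of $t$ bits. From that string alone it draws a random list of $L$ graphs. It succeeds if the list contains a graph with the target diagram. We do not restrict its running time or its training.

> **Theorem 4.1.** Fix a $(t,L)$-generator. Outside an $O(n^{-1/11})$ fraction of all graphs, its success probability on the diagram of each admissible graph is at most
> $$n\cdot n!\cdot L\cdot 2^{\,t-\binom n2}.$$
> Conversely, some $(t,L)$-generator succeeds with probability at least $\min\{1,L2^{t-\binom n2}\}$ on every Katz-rigid target.

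The local samplers of [1] for general and vertex-based filtrations read only the order type, so they have $t=O(n\log n)$. Any method with that input needs $2^{n^2/2-O(n\log n)}$ restarts to match a typical Katz target, even if it sees the whole order type in advance. To leading order in the exponent, this is no better than guessing.

The same holds for a neural generator conditioned on $O(n)$ fixed-precision numbers. More generally, a generator that reads the order type and $b$ bits of each birth time needs $b\ge(\frac12-o(1))n$ to succeed within $2^{o(n^2)}$ proposals.

### 4.2 The Size of the Integer Encoding

The solver in [1, Remark 4.3] rescales rational filtration values to integers. Let $h(G)$ be the minimum of $\max_i cx_i$ over all $c>0$ with $cx\in\mathbb Z^n$.

> **Theorem 4.2.** Suppose that $q\le2^{n^2}$. Outside an $o(1)$ fraction of all graphs, every admissible $G$ satisfies
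> $$\Big(\frac{q}{2\log n}\Big)^{n-1}\le h(G)\le 8n\,q^{n-1}.$$

Since $q\ge n/2$, the best scaling gives integers with $(1+o(1))\,n\log q$ bits.

### 4.3 Relaxing Exact Compliance

Call an admissible graph $H$ **$\varepsilon$-compliant** with $G$ if, in each dimension, some bijection between their diagrams moves every coordinate by at most $\varepsilon$. Infinite coordinates must be matched to infinite coordinates. As in Definition 2.1, pairs with $b=d$ count as points of the diagram.

**Theorem 4.3.**

1. If $G$ is Katz-rigid and $\varepsilon<q^{-n}/3$, then every $\varepsilon$-compliant graph is isomorphic to $G$.
2. Suppose that $\alpha\le1/n$, $0<\delta<1/2$ and $\varepsilon\ge2^{-(1/2-\delta)n}$. Then all but a $1/n$ fraction of graphs have at least $2^{\delta n^2-O(n\log n)}$ pairwise non-isomorphic $\varepsilon$-compliant graphs.

At $\alpha=1/n$, variety is therefore lost at a precision between $(\frac12-o(1))n$ and $n\log n+2$ bits.

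## 5 Conclusion

The filtrations implemented in [1] include both extremes of exact generation. A typical coarse diagram leaves almost all of the $\binom n2$ bits of a graph free, and a typical Katz diagram leaves none. No improvement to the solver can change this. To generate varied graphs from a Katz target, one must first discard information, by passing to ranks or by allowing a tolerance.

---

# Appendix

In all proofs, $n$ is sufficiently large.

## A Limitations and Future Directions

**Scope.** The results are asymptotic, and the unoptimized constants give no guarantee at benchmark sizes. They use the diagrams of [1], which retain pairs of length zero.

**PageRank and other random graphs.** The switching step in Appendix C.2 needs edge probability $1/2$ and a constant diagonal. It does not apply to PageRank or to sparse random graphs, and we leave both open.

**Running time.** For a solver that reads the exact values, each row of (1) is a subset-sum instance, typically with one solution. We prove no lower bound on the time needed to find it.

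## B Proofs in Section 3

**Proof of Proposition 3.1.** An order type consists of $n$ pairs from $[n]\times([n]\cup\{\infty\})$ and at most $n$ cycle multiplicities, each below $n^2$. There are therefore $n^{O(n)}$ order types. A diagram is determined by its order type and its sorted vertex values, so a coarse scheme has $n^{O(n)}$ diagrams.

Suppose that graphs on $[n]$ are divided into at most $F$ classes. The classes with fewer than $2^{\binom n2}/(nF)$ members together contain at most a $1/n$ fraction of all graphs. Each other class contains at least
$$\frac{2^{\binom n2}}{n\cdot n!\cdot F}\tag{2}$$
pairwise non-isomorphic graphs. Take $F=n^{O(n)}$. ∎

**Proof of Lemma 3.7.** Since $an/2\le q$, the eigenvalues of $N$ are at least $2q+a-an/2\ge q$. We have $Nx=(2q+a\,\mathbf 1\cdot x)\mathbf 1$, and the entries of $x$ are positive. Hence $x$ is a positive multiple of $N^{-1}\mathbf 1$.

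Let $w$ be the primitive integer vector that is a positive multiple of $N^{-1}v$. By symmetry of $N$, the number $\mathbf 1\cdot w$ is a multiple of $v\cdot N^{-1}\mathbf 1=0$. Thus $Jw=0$, and $Mw=\frac12Nw=mv$ for some rational $m>0$. Since $Mw$ is integral and $v$ is primitive, $m$ is an integer. Finally, $2m\|v\|_2=\|Nw\|_2\ge q$. ∎

**Proof of Theorem 3.3.** Counting closed walks of length four gives $\mathbb E\operatorname{tr}S^4\le2n^3$. By Markov's inequality,
$$\Pr(\|S\|_2>n/2)\le32/n.\tag{3}$$

First suppose that $q\le2^{n^2}$. Let $G$ be admissible but not Katz-rigid, with $\|S\|_2\le n/2$. Apply Lemma 3.7 to a nonzero $v\in\{0,\pm1\}^n$ with $v\cdot x=0$. It gives an $m$-witness with
$$m\ge \frac{q}{2\sqrt n}\ge\frac{\sqrt n}{4}>n^{1/5}.$$
By Theorem 3.8 with $K=n^{1/5}$, this has probability $O(n^{-1/11})$.

Now suppose that $q>2^{n^2}$ and that $v\cdot x=0$ for a nonzero $v\in\{0,\pm1\}^n$. The integer polynomial $f(y)=v^{\mathsf T}\operatorname{adj}(I-yA)\mathbf 1$ vanishes at $a/q$. Its coefficients have absolute value at most $n^2(n-1)!<q$, so the rational root theorem forces $f=0$. In particular $f(1/n)=0$, and $G$ is not Katz-rigid for the parameter $1/n$. The first case bounds the probability of that event. ∎

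**Proof of Corollary 3.4.** Two solutions of the $i$th equation would give two subsets with the same sum. If $H$ has the same birth times as $G$, relabel $H$ so that its Katz vector is $x$. Its adjacency matrix then solves (1), so it equals $A$. Hence at most $n!$ graphs on $[n]$ share the diagram of a Katz-rigid graph, and the count follows from Theorem 3.3. ∎

## C Proof of Theorem 3.8

An $m$-witness reduces to an $m'$-witness for every divisor $m'\ge2$ of $m$. If a prime $p$ divides $a$, then $M\equiv qI$ is invertible modulo $p$. So only moduli coprime to $a$ can have witnesses.

If $m>K$ has no prime factor above $n^{1/5}$, then multiplying its prime factors one at a time gives a divisor in $(K,n^{2/5}]$. Theorem 3.8 therefore follows from Propositions C.1 and C.2 below.

### C.1 Small Moduli

**Proposition C.1.** The probability that $G$ has an $m$-witness with $K<m\le n^{2/5}$ is $O(K^{-1/2})$.

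*Proof.* Let $s=\lceil n/\log^2n\rceil$. Call $w\in(\mathbb Z/m)^n$ *spread* if it has at least $s$ nonzero coordinates modulo each prime dividing $m$.

*Witnesses are spread.* There are $2^{O(n/\log n)}$ pairs $(p,w)$ in which $p\le n$ is a prime not dividing $a$, and $w\in\mathbb F_p^n$ is nonzero with support smaller than $s$. Fix such a pair and an index $j$ with $w_j\ne0$. Condition on all edges not incident to $j$. The equations $(Mw)_i=0$ for $i\ne j$ are then independent, and each has probability at most $1/2$. So, except with probability $2^{-n+o(n)}$, every witness with $m\le n^{2/5}$ is spread.

*One spread vector.* Fix $m\le n^{2/5}$ coprime to $a$, and fix a spread $w$. We claim that
$$\Pr(Mw=0)\le3m^{-n}.\tag{4}$$
For $\eta\in(\mathbb Z/m)^n$, let $W_m(\eta)$ count the pairs $i<j$ with $\eta_iw_j+\eta_jw_i\not\equiv0\pmod m$. Fourier inversion gives
$$m^n\Pr(Mw=0)\le\sum_\eta\prod_{i<j}\Big|\cos\frac{\pi a(\eta_iw_j+\eta_jw_i)}m\Big|\le\sum_\eta e^{-W_m(\eta)/m^2}.$$
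There are at most $\log n$ maximal prime powers $m'$ dividing $m$, and $W_m\ge W_{m'}$ for each. Put $\tau=1/(m^2\log n)$. By the Chinese remainder theorem, the last sum is at most
$$\prod_{m'}\ \sum_{\eta\in(\mathbb Z/m')^n}e^{-\tau W_{m'}(\eta)}.\tag{5}$$

Fix $m'$. Let $U$ be the set of coordinates at which $w$ is a unit modulo $m'$, so that $|U|\ge s$. View the $W=W_{m'}(\eta)$ counted pairs as the edges of a graph. If $i\in U$ and $j\ne i$ is not adjacent to $i$, then $\eta_j=-(\eta_i/w_i)w_j$.

Suppose that $W<s/4$. Then $U$ contains three isolated vertices. Their ratios $\eta_i/w_i$ are pairwise negatives of one another, so they all equal some $r$ with $2r=0$. It follows that $\eta=rw$. This leaves one choice of $\eta$ if $m'$ is odd, and two if $m'$ is even.

Suppose that $W\ge s/4$. Some $i\in U$ has degree at most $2W/s$. The vector $\eta$ is determined by $i$, by $\eta_i$, and by the pairs $(j,\eta_j)$ for the neighbors $j$ of $i$. So at most $n^{2+4W/s}\le n^{12W/s}$ vectors have a given value of $W$. Since $\tau s\ge n^{1/5}/\log^3n$, their total contribution is at most
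$$\sum_{s/4\le W\le n^2}n^{12W/s}e^{-\tau W}\le n^2e^{-\tau s/8}\le1/n.$$
Thus (5) is at most $2(1+1/n)^{\log n}\le3$, which proves (4).

*Summing over moduli.* There are $m^{n-1}$ vectors with $\mathbf 1\cdot w=0$, so the expected number of spread $m$-witnesses is at most $3/m$. The unit multiples of one such witness give $\varphi(m)\ge\sqrt{m/2}$ distinct ones. The probability that one exists is therefore $O(m^{-3/2})$. Sum over $m>K$. ∎

### C.2 Large Primes

**Proposition C.2.** If $q\le2^{n^2}$, the probability that $G$ has a $p$-witness for some prime $p>n^{1/5}$ is $O(n^{-1/11})$.

Take a symmetric $(n+1)\times(n+1)$ matrix with zero diagonal and independent uniform signs $S_{ij}$ above it. Let $S_k$ be its leading $k\times k$ block, and put $N_k=uI-aS_k$. Then
$$N_{k+1}=\begin{pmatrix}N_k&-ab_k\\-ab_k^{\mathsf T}&u\end{pmatrix},$$
where $b_k\in\{\pm1\}^k$ is uniform and independent of $N_k$.

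Since $u\ge a(n+1)$, each $N_k$ is strictly diagonally dominant and hence positive definite. By Hadamard's inequality, its principal minors are integers in $[1,u^{n+1}]$. Since $u\le 3\cdot 2^{n^2}$,
$$\text{every principal minor has at most }2n^3\text{ prime factors.}\tag{6}$$

From now on, $p$ denotes an odd prime not dividing $a$, and $r_k=r_k(p)$ is the corank of $N_k$ over $\mathbb F_p$. Put
$$\ell=\lceil\log^2n\rceil,\qquad \theta_p=\max\{2/p,\ n^{-5}\}.$$

**Lemma C.3.** With probability $1-O(1/n)$, we have $r_k(p)<\ell$ for all $k\le n$ and all $p$.

*Proof.* Suppose that $r_k(p)=r\ge\ell$. By symmetry, $N_k$ has a principal submatrix of size $k-r$ that is invertible modulo $p$, and its Schur complement vanishes. Let $C$ be the set of the other $r$ indices.

Fix $k$ and $C$, and expose all entries except the signs inside $C\times C$. The prime $p$ must divide the exposed principal minor on $([k]\setminus C)\cup\{\min C\}$. By (6), there are at most $2n^3$ candidates for $p$. For each candidate, the vanishing of the Schur complement forces all $\binom r2$ remaining signs. The total probability is at most
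$$n\sum_{r\ge\ell}n^r\cdot2n^3\cdot2^{-\binom r2}=O(1/n).\qquad∎$$

For a vector $z$ over $\mathbb F_p$, let $\rho(z)=\max_c\Pr(\sum_j\epsilon_jz_j=c)$, where the $\epsilon_j$ are independent uniform signs. Appending coordinates to $z$ cannot increase $\rho(z)$. Also, $\rho(z)\le1/2$ when $z\ne0$.

Given $k$, write $X=[\ell]$ and $Y=[k]\setminus X$. Call $N_k$ **good** if, for every $p$ and every nonzero $w\in\mathbb F_p^k$ such that $N_kw$ vanishes on $Y$, we have $\rho(w_Y)\le\theta_p$.

**Lemma C.4.** With probability $1-O(1/n)$, the matrix $N_k$ is good for all $n/2\le k\le n$.

*Proof.* Fix $k$, and suppose that $p$ and $w$ violate the condition.

*Step 1: most coordinates of $w$ lie in a small set.* Let $\xi_j$ be independent variables that equal $0$ with probability $3/4$ and each of $\pm1$ with probability $1/8$. For $T\subseteq Y$, let $\nu_T$ be the law of $\sum_{j\in T}\xi_jw_j$, and put $\lambda_T=\nu_T(0)$. Its Fourier transform
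$$\hat\nu_T(y)=\prod_{j\in T}\Big(\tfrac34+\tfrac14\cos\tfrac{2\pi yw_j}p\Big)$$
is positive. Since $|\cos\phi|\le\frac34+\frac14\cos2\phi$ and $p$ is odd,
$$\theta_p<\rho(w_Y)\le\rho(w_T)\le\frac1p\sum_y\prod_{j\in T}\Big|\cos\tfrac{2\pi yw_j}{p}\Big|\le\frac1p\sum_y\hat\nu_T(2y)=\lambda_T.\tag{7}$$

Define $B_T=\{c\in\mathbb F_p:\nu_T(c)\ge\frac{127}{128}\lambda_T\}$. Start with $T=\emptyset$, and add an index $j\in Y\setminus T$ with $w_j\notin B_T$ for as long as one exists. Each addition gives
$$\lambda_{T\cup\{j\}}=\tfrac34\lambda_T+\tfrac14\nu_T(w_j)\le\big(1-\tfrac1{512}\big)\lambda_T.$$
By (7), the process stops with $|T|=O(\log n)$, so $|T|\le\ell$. Put $Z=X\cup T$ and $z=w_Z$. Then $w_j\in B_T$ for all $j\notin Z$. Moreover $z\ne0$, since otherwise $B_T=\{0\}$ and $w=0$.

*Step 2: the size of that set.* The function
$$g(c)=\big(\lambda_T-\nu_T(c)\big)^{1/2}=\Big(\frac1{2p}\sum_y\hat\nu_T(y)\,\big|1-e^{2\pi iyc/p}\big|^2\Big)^{1/2}$$
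is subadditive, by Minkowski's inequality. A sum $c$ of eight elements of $B_T$ therefore has $g(c)^2\le64\lambda_T/128$, which means that $\nu_T(c)\ge\lambda_T/2$. There are at most $2/\lambda_T$ such sums, and $2/\lambda_T<p$ by (7).

The Cauchy–Davenport theorem says that the eightfold sumset has at least $\min\{p,\ 8(|B_T|-1)+1\}$ elements. Hence $|B_T|\le1+1/(4\lambda_T)$. Since $\rho(z)\le\min\{1/2,\lambda_T\}$, we obtain
$$|B_T|\,\rho(z)\le3/4.\tag{8}$$

*Step 3: the probability for one triple.* The set $B_T$ depends only on $(p,T,z)$. For any triple with $|T|\le\ell$ that satisfies (8), let $\mathcal E(p,T,z)$ be the event that some $w$ extending $z$ has $w_i\in B_T$ and $(N_kw)_i=0$ for all $i\notin Z$. Steps 1 and 2 show that one of these events occurs whenever $N_k$ is not good.

Fix an extension $w$, and condition on all signs except those $S_{ij}$ with $i\notin Z$ and $j\in Z$. The row equations are then independent, and each has probability at most $\rho(z)$. There are $|B_T|^{k-|Z|}$ extensions, so (8) gives
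$$\Pr\mathcal E(p,T,z)\le(3/4)^{k-2\ell}.$$

*Step 4: there are few distinct events.* There are infinitely many triples, so we group them. Fix $T$, and define the *type* of $(p,z)$ to be
$$\mathcal R=\{(\beta,\gamma)\in\{-n,\dots,n\}^Z\times\{-n,\dots,n\}^Z:\ (u\beta-a\gamma)\cdot z=0\text{ in }\mathbb F_p\}.$$
Every element of $B_T$ has the form $\beta\cdot z$ with $\beta\in\{0,\pm1\}^Z$. Let $\mathcal B$ be the set of all $\beta\in\{0,\pm1\}^Z$ with $\beta\cdot z\in B_T$.

Extend $(\xi_j)_{j\in T}$ by zeros on $X$. Since $p\nmid a$, we have $\nu_T(\beta\cdot z)=\Pr((0,\xi-\beta)\in\mathcal R)$ for all $\beta\in\{0,\pm1\}^Z$. So $\mathcal R$ determines $\mathcal B$.

For $j\in Z$, let $\beta_j$ be the $j$th unit vector. The event $\mathcal E(p,T,z)$ says that there are $\beta_i\in\mathcal B$, for $i\notin Z$, such that
$$\Big(\beta_i,\ \sum_{j\le k}S_{ij}\beta_j\Big)\in\mathcal R\qquad\text{for all }i\notin Z.$$
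It therefore depends only on $T$ and $\mathcal R$.

It remains to count types. Let $d=2|Z|\le4\ell$. A type is the intersection of a box with a subgroup of $\mathbb Z^d$, so it is determined by the lattice it generates. A maximal linearly independent subset of $\mathcal R$ generates a lattice of covolume at most $(n\sqrt d)^d$ in its span. Adding an element of $\mathcal R$ outside the current lattice at least halves the covolume, and an integer lattice has covolume at least $1$. So $O(d\log n)$ elements of the box generate the whole lattice.

There are thus at most $(2n+1)^{O(d^2\log n)}=e^{O(\log^6n)}$ types. A union bound over $k$, $T$ and $\mathcal R$ gives failure probability at most $e^{O(\log^6n)}(3/4)^{n/2-2\ell}=O(1/n)$. ∎

For a given $p$, call step $k$ a **stall** if $r_k\ge1$ and $r_{k+1}\ne r_k-1$. Call it a **jump** if $r_k=0$ and $r_{k+1}\ge1$.

**Lemma C.5.** Conditional on a good $N_k$, step $k$ is a stall with probability at most $\theta_p$, and a jump with probability at most $\sqrt{2\theta_p}$.

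*Proof.* Suppose that $r_k\ge1$, and fix a nonzero $w\in\ker N_k$. We have $b_k\cdot w\ne0$ except with probability at most $\rho(w_Y)\le\theta_p$. Assume that $b_k\cdot w\ne0$. Any $(y,c)\in\ker N_{k+1}$ satisfies $N_ky=ac\,b_k$, and pairing this with $w$ gives $c=0$. So $\ker N_{k+1}=(\ker N_k\cap b_k^\perp)\times\{0\}$, which has dimension $r_k-1$.

Suppose that $r_k=0$. Write $b=b_k$ and $Q(b)=b^{\mathsf T}N_k^{-1}b$. A jump occurs exactly when $a^2Q(b)=u$. Obtain $b'$ from $b$ by resampling the coordinates in $X$. By the Cauchy–Schwarz inequality,
$$\Pr(\text{jump})^2\le\Pr(Q(b)=Q(b')).$$
Let $w=N_k^{-1}(b-b')$. This vector depends only on $b_X$ and $b'_X$, and $N_kw$ vanishes on $Y$. It is nonzero except with probability $2^{-\ell}\le\theta_p$. Moreover,
$$Q(b)-Q(b')=(b_X+b'_X)\cdot w_X+2\,b_Y\cdot w_Y.$$
For fixed $b_X\ne b'_X$, this vanishes with probability at most $\rho(w_Y)\le\theta_p$. Hence $\Pr(\text{jump})^2\le2\theta_p$. ∎

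**Proof of Proposition C.2.**

*Switching.* Let $D=\operatorname{diag}(b_n)$. The matrix $DS_nD$ has the same law as the sign matrix $S$ of $G$, so we may take $S=DS_nD$. A $p$-witness $w$ satisfies $Nw=(2M+aJ)w=0$. Then $w'=Dw$ satisfies $N_nw'=0$ and $b_n\cdot w'=0$, so $(w',0)\in\ker N_{n+1}$. Thus a $p$-witness forces $r_n\ge1$ and $r_{n+1}\ge1$.

*Two unlikely steps.* Assume the conclusions of Lemmas C.3 and C.4, and suppose that $r_n,r_{n+1}\ge1$. We claim that some step $k\in[n-\ell,n]$ is a stall. If not, then $r_n=r_{n+1}+1\ge2$. Since $r_{k+1}\le r_k+1$ always holds, we get $r_{n-1}\ge1$, and hence $r_{n-1}=r_n+1$. Continuing backwards gives $r_{n-\ell}>\ell$, contrary to Lemma C.3.

At the stall we have $r_k\ge1$. Some step $j\in[k-\ell,k-1]$ must then be a stall or a jump, since otherwise $r_{k-\ell}=r_k+\ell$.

*Primes $p>n^5$.* A stall at step $k$ requires $p\mid\det N_k$. Condition on a good $N_k$, and apply (6) and Lemma C.5. The probability that some $k\in[n-\ell,n]$ has a good $N_k$ and a stall at such a prime is at most
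$$(\ell+1)\cdot2n^3\cdot2n^{-5}=O(1/n).$$

*Primes $n^{1/5}<p\le n^5$.* Here $\theta_p=2/p$. Fix $j<k$ as above. Consider the event that $N_j$ and $N_k$ are good, step $j$ is a stall or a jump, and step $k$ is a stall. Conditioning first on $N_k$ and then on $N_j$, Lemma C.5 bounds its probability by $\theta_p\sqrt{2\theta_p}=4p^{-3/2}$. Summing over the $O(\ell^2)$ pairs $(j,k)$ and over $p$ gives $O(n^{-1/10}\log^4n)=O(n^{-1/11})$. ∎

## D Proofs in Section 4

**Proof of Theorem 4.1.** Let $P(G)$ be the success probability on the diagram of $G$. If $G$ is Katz-rigid, success requires the list to contain a copy of $G$, by Corollary 3.4. A list contains copies of at most $L\cdot n!$ graphs on $[n]$. Summing over the $2^t$ strings gives
$$\sum_{G\text{ Katz-rigid}}P(G)\le2^tL\cdot n!.$$
By Markov's inequality, at most a $1/n$ fraction of all graphs are Katz-rigid and violate the stated bound. Theorem 3.3 accounts for the admissible graphs that are not Katz-rigid.

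For the converse, a rigid target determines its graph, and it orders the vertices by their distinct values. Let the string consist of the first $\min\{t,\binom n2\}$ adjacency bits in that order. Output $L$ distinct completions chosen uniformly at random, or all completions if there are fewer than $L$. ∎

**Proof of Theorem 4.2.** For admissible $G$, the matrix $M$ is positive definite, and
$$\operatorname{adj}(M)\mathbf 1=\frac{\det M}{q}\,x.\tag{9}$$
This is an integer vector and a positive multiple of $x$. By Hadamard's inequality, each cofactor of $M$ has absolute value at most
$$(q^2+a^2n)^{(n-1)/2}\le q^{n-1}(1+4/n)^{n/2}\le8q^{n-1}.$$
This proves the upper bound.

For the lower bound, take $K=\log n$. By (3) and Theorem 3.8, we may assume that $\|S\|_2\le n/2$ and that $G$ has no $m$-witness with $m>K$. Let $z$ be the primitive positive multiple of $x$, so that $h(G)=\max_iz_i$.

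We use the standard fact that $y^\perp\cap\mathbb Z^n$ has covolume $\|y\|_2$ for every primitive $y$. Choose a basis $v_1,\dots,v_{n-1}$ of $z^\perp\cap\mathbb Z^n$. Each $v_i$ is primitive. Lemma 3.7 gives primitive vectors $w_i\in\mathbf 1^\perp\cap\mathbb Z^n$ with $\frac12Nw_i=m_iv_i$. The absence of large witnesses gives $m_i\le K$.

The $w_i$ are linearly independent, so they span a parallelepiped of volume at least $\|\mathbf 1\|_2=\sqrt n$. All singular values of $N/2$ are at least $q/2$. Comparing $(n-1)$-dimensional volumes gives
$$K^{n-1}\|z\|_2\ge\Big(\prod_im_i\Big)\|z\|_2\ge(q/2)^{n-1}\sqrt n.$$
Hence $h(G)\ge\|z\|_2/\sqrt n\ge(q/(2K))^{n-1}$. ∎

**Proof of Theorem 4.3.** For part 1, relabel an $\varepsilon$-compliant graph so that its Katz vector $x'$ satisfies $\|x-x'\|_\infty\le\varepsilon$. Let $A'$ be its adjacency matrix. Applying (1) to both graphs gives
$$\alpha(A'-A)x=(\alpha A'-I)(x-x').$$
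Each entry on the right has absolute value at most $3\varepsilon<q^{-n}$. By (9), each entry on the left is an integer multiple of $1/\det M$. Hadamard's inequality for positive definite matrices gives $\det M\le q^n$. Hence $(A'-A)x=0$, and rigidity gives $A'=A$.

For part 2, it suffices to take $\varepsilon=2^{-(1/2-\delta)n}$. When $\alpha\le1/n$, all Katz values lie in $[1,n]$. Classify graphs by the order type of their diagram and by the sorted list of the numbers $\lfloor x_i/\varepsilon\rfloor$. Any two graphs in one class are $\varepsilon$-compliant. The number of classes is at most
$$F=n^{O(n)}(n/\varepsilon+1)^n=2^{(1/2-\delta)n^2+O(n\log n)},$$
and (2) completes the proof. ∎
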